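# FutureFill Beyond Convolution: The Exact Exponent of Generation from Linear Sequence Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much more expensive auto-regressive generation can be than the parallel forward pass used in training. For linear sequence mixers, with generation measured in memory accesses, we determine the worst-case exponent exactly. Every causal mixer of length $L$ with a quasilinear forward pass can generate with $L^{3/\omega+o(1)}$ accesses, where $\omega$ is the exponent of matrix multiplication, and some such mixers need $L^{3/\omega-o(1)}$. In particular, quasilinear training is compatible with an unconditional $L^{4/3-o(1)}$ lower bound on generation time. For every forward-pass cost $s=L^\sigma$ we express the answer through rectangular matrix multiplication. When $1.514\le\sigma\le2$ it is $L\sqrt s$, in arithmetic operations as well as accesses. The upper bounds come from a generalization of FutureFill whose number of accesses is optimal, up to a logarithmic factor, for every analytic causal model.

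## 1 Introduction

The quadratic cost of attention has led to many architectures that mix positions with a structured linear map, including long convolutions, spectral filters and time-invariant state space layers. These layers are designed to make a forward pass over a known sequence cheap. During generation, however, each output is due before the next input exists. A fast forward pass such as the FFT does not respect this order.

For convolutions, Agarwal et al. [1] remove most of this gap by precomputing the effect of past tokens on future outputs. Their Epoched-FutureFill generates $L$ tokens in $\tilde O(L^{3/2})$ time, and their Continuous-FutureFill in $O(L\log^2L)$ time. This raises a question about architectures in general: does cheap training imply cheap generation, and if not, how large can the gap be?

We measure generation in two ways: by arithmetic *operations*, and by *traffic*, the number of memory accesses. Traffic is the usual bottleneck in decoding, and a lower bound on it is also a lower bound on operations. We present three results.

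1. **Optimal generation from any model.** We define a FutureFill cache for every analytic causal model. The resulting generator has optimal traffic up to a factor $O(\log L)$ (Theorem 3).

2. **The exact exponent for linear mixers.** A mixer whose forward pass costs $s$ can generate with traffic
$$O\big((L+s^{3/\omega})\log L\big),$$
and the exponent $3/\omega$ cannot be lowered. More generally, we determine the worst-case exponent $\tau(\sigma)$ for every $s=L^\sigma$ (Theorem 4). This is our main result. It says that no architecture has a larger gap than one that applies the same dense matrix to every chunk of the sequence.

3. **Consequences for convolutions.** An explicit mixer, trained by fast Walsh–Hadamard transforms, needs $\Omega(L^{1.29})$ operations to generate. For an ordinary convolution decoded in any prescribed order, we determine the number of operations up to logarithmic factors (Section 5).

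The table shows worst-case costs over linear mixers, omitting factors $L^{o(1)}$. Here $2\le\omega\le 9/4$ [10], and $\alpha\ge0.3213$ [13] is the dual exponent of matrix multiplication.

| Training cost | Epoched-FutureFill | Optimal traffic | Optimal operations |
|---|---|---|---|
| $L$ | $L^{3/2}$ | $L^{3/\omega}$ | between $L^{3/\omega}$ and $L^{3/2}$ |
| $L^\sigma$, $1\le\sigma<\frac2{1+\alpha}$ | $L^{1+\sigma/2}$ | $L^{\tau(\sigma)}$ | between $L^{\tau(\sigma)}$ and $L^{1+\sigma/2}$ |
| $L^\sigma$, $\frac2{1+\alpha}\le\sigma\le2$ | $L^{1+\sigma/2}$ | $L^{1+\sigma/2}$ | $L^{1+\sigma/2}$ |

Thus the exponent $3/2$ of Epoched-FutureFill is the optimal traffic exponent for quasilinear mixers if and only if $\omega=2$.

### 1.1 Related Work

**Online convolution.** The halving schedule goes back to Fischer and Stockmeyer [3], and van der Hoeven [4] reduced the cost to $L(\log L)^{1+o(1)}$. Clifford and Jalsenius [5] proved tight cell-probe bounds. Periodic recomputation for dynamic convolution is due to Reif and Tate [6]. Oncescu et al. [2] extend the halving schedule to mixers whose off-diagonal tiles can be applied quickly. We assume only that the whole matrix can be applied quickly.

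**Lower bounds.** Our lower bounds count parameters, following Winograd [8] and Frandsen, Hansen and Miltersen [7]. The contrast between online and batched matrix–vector products is well known, and underlies the OMv conjecture [9]. The main new step in Theorem 4 is the matching upper bound.

**Matrix multiplication.** Strassen [14] and Cohn et al. [15] obtained matrix multiplication algorithms from sums of blocks that share one group of variables. We use a lossless way of separating such blocks (Lemma 6), which comes from OpenAI's proof that $\omega\le9/4$ [10]. Lemma 7 adapts Schönhage's treatment of partial matrix products [11]. We include proofs of both.

## 2 Setting

**Notation.** We write $[n]=\{1,\dots,n\}$, take logarithms in base 2, and assume $L\ge2$. An interval is a set of consecutive times in $[L]$, and $u_I$ is the restriction of $u$ to $I$. Tokens are scalars, as for one channel of a mixing layer.

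**Sequence models.** A *model* is a real-analytic map $F:\mathbb R^P\times\mathbb R^L\to\mathbb R^L$, written $y=F(\theta,u)$, in which $y_t$ depends only on the parameters $\theta$ and on $u_1,\dots,u_t$.

**Linear mixers.** A model is a *linear mixer* if $F(\theta,u)=A(\theta)u$. The matrix $A(\theta)$ is then lower triangular. Its dependence on $\theta$ may be nonlinear.

**Training cost.** A *linear circuit* is a directed acyclic graph with $L$ input nodes and $L$ output nodes. Each non-input node holds a weighted sum of its in-neighbors, and each edge weight $w_e(\theta)$ is an analytic function of $\theta$. A mixer has *training cost* $s\ge1$ if a circuit with at most $s$ edges computes it. Internal nodes may mix past and future freely, as they do in the FFT.

### 2.1 Auto-regressive Generation

A *generator* has a memory of real cells, which free preprocessing fills as a function of $\theta$. In round $t$ it receives $u_t$, reads and writes cells, and outputs $y_t$. It must be correct for all $(\theta,u)$. Its actions may depend arbitrarily on $t$, on $u_t$ and on the values read so far in that round. Only the memory persists between rounds.

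The *traffic* of a generator is its worst-case total number of accesses, where receiving a token counts as one access. This is the cell-probe model with real cells. A generator that performs $n$ operations, including input and output, has traffic $O(n)$.

We must prevent a cell from encoding many reals in its digits. We therefore require that, on some nonempty open set of pairs $(\theta,u)$, the addresses accessed in each round are constant and the cell contents are $C^1$ functions of $(\theta,u)$. Every program of bounded length built from arithmetic, analytic functions and comparisons has this property: shrink the open set once for each comparison.

### 2.2 Matrix Multiplication Exponents

The *rank* of a complex trilinear form $T(x,u,v)$ is the least number of products of three linear forms, one in each group of variables, that sum to $T$. The form has *border rank* at most $R$ if it is a limit of forms of rank at most $R$. Border rank does not increase under limits or under linear substitutions within each group. It is subadditive, and submultiplicative under tensor products.

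Let $\langle p,q,k\rangle$ be the form of a $p\times q$ by $q\times k$ matrix product. For $a,b,c\ge0$, define $\omega(a,b,c)$ by
$$\operatorname{rank}\langle\lceil n^a\rceil,\lceil n^b\rceil,\lceil n^c\rceil\rangle=n^{\omega(a,b,c)+o(1)}.$$
Set $\omega=\omega(1,1,1)$ and $\alpha=\max\{c:\omega(1,1,c)=2\}$. We use the following standard facts [11, 12, 13].

- **(M1)** The function $\omega(a,b,c)$ is symmetric, convex, homogeneous of degree one, nondecreasing, and at least $a+b$. Increasing one argument by $\delta$ increases it by at most $\delta$. Symmetry and convexity give
$$\omega(a,b,c)\ge\omega\big(\tfrac{a+b}2,\tfrac{a+b}2,c\big)\ge\tfrac\omega3(a+b+c).$$
- **(M2)** Real bilinear algorithms achieve $n^{\omega(a,b,c)+o(1)}$ with all arithmetic operations counted.
- **(M3)** If a direct sum of $j$ copies of $\langle p,q,k\rangle$ has border rank at most $R$, then $\omega(\log p,\log q,\log k)\le\log(R/j)$. This is the rectangular asymptotic sum inequality.

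## 3 Optimal Generation using FutureFill

Let $I$ be an interval. Its *context* $z$ consists of $\theta$ and all inputs before $I$. Write $F_I(z,w)$ for the outputs on $I$ when the inputs on $I$ are $w$. We call the function $F_I(z,\cdot)$ the *future* of $z$ on $I$.

Define $d(I)$ to be the largest Jacobian rank of a map
$$z\mapsto\big(F_I(z,w_1),\dots,F_I(z,w_N)\big),\tag{1}$$
over all points $z$ and all finite lists $w_1,\dots,w_N\in\mathbb R^I$. It counts the degrees of freedom of the context that affect $I$. A cache of about this size determines the future.

**Proposition 1.** *There is a map $\mathrm{Fill}_I$ from contexts to $\mathbb R^{2d(I)+1}$ such that $\mathrm{Fill}_I(z)=\mathrm{Fill}_I(z')$ if and only if $z$ and $z'$ have the same future on $I$. It is a map of the form (1) followed by a linear map.*

The proof is in the appendix.

For a linear mixer, $F_I(z,w)=A_I(\theta)w+b_I(z)$. Here $A_I$ is the diagonal block of $A$ on $I$, and $b_I$ is the contribution of earlier tokens, which is the FutureFill vector of [1]. Let $r(I)$ be the largest Jacobian rank of $\theta\mapsto A_I(\theta)$. Every map (1) is a linear function of $(A_I,b_I)$, and evaluation at $0$ and the unit vectors recovers $A_I$. Hence
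$$r(I)\le d(I)\le r(I)+|I|.\tag{2}$$

### 3.1 Epoched-FutureFill: Any Linear Mixer

The epoch construction of [1] uses nothing about convolution beyond linearity.

**Proposition 2.** *A linear mixer with training cost $s$ can generate in $O(L\sqrt s)$ operations.*

*Proof.* Cut $[L]$ into epochs of length $K=\lceil\sqrt s\rceil$, and precompute $A_I(\theta)$ for each epoch $I$. At the start of each epoch after the first, run the circuit on the known inputs padded with zeros. This gives $b_I$ in $O(s)$ operations. Each output then costs $O(K)$, for a total of $O(Ls/K+LK)$. ∎

### 3.2 Continuous-FutureFill: Any Model

The *halving tree* is obtained by splitting $[L]$ recursively into nearly equal halves. Preprocessing stores $\mathrm{Fill}_{[L]}$, and we call the following procedure on $[L]$.

**Algorithm 1: Generate($I$),** with the cache $\mathrm{Fill}_I$ in memory.

1. If $I=\{t\}$, receive and store $u_t$, read the cache, output $y_t$, and return.
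2. Let $I_1,I_2$ be the left and right halves of $I$.
3. Read $\mathrm{Fill}_I$ and write $\mathrm{Fill}_{I_1}$. Call Generate($I_1$).
4. Read $\mathrm{Fill}_I$ and $u_{I_1}$, and write $\mathrm{Fill}_{I_2}$. Call Generate($I_2$).

**Theorem 3.** *For any model, let $\Delta$ be the maximum of $\sum_I d(I)$ over all families of disjoint intervals. Every generator has traffic at least $L+\Delta$. Algorithm 1 has traffic $O((L+\Delta)\log L)$.*

*Proof.* By causality, the future on $I$ determines the future on $I_1$. Together with $u_{I_1}$ it determines the future on $I_2$. By Proposition 1, steps 3 and 4 are therefore well defined, and the outputs are correct. The addresses are fixed and the cell contents are analytic.

Each cache is written once and read at most twice, so the traffic is $O(\sum_I(d(I)+|I|))$, summed over the tree. Each of its $O(\log L)$ levels consists of disjoint intervals. This proves the upper bound.

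For the lower bound, it suffices to show that at least $d(I)$ cells are read during each interval $I$, throughout the open set of Section 2.1. Shrink that set to a box. Suppose $n$ distinct cells are read during $I$, and let $g(z)\in\mathbb R^n$ be their contents at the start of $I$. Within the box, $g(z)$ and $w$ determine $F_I(z,w)$.

A nonzero analytic minor cannot vanish on an open set. We can thus choose $w_1,\dots,w_N$ within the box so that the map $\Phi$ in (1) has rank $d(I)$ on an open set of contexts in the box. On a smaller open set, $g$ has constant rank. Its fibers there are manifolds with tangent spaces $\ker Dg$, and $\Phi$ is constant on them. Hence $\ker Dg\subseteq\ker D\Phi$, and $d(I)\le\operatorname{rank}Dg\le n$. ∎

For a convolution, $r(I)\le|I|$, so $\Delta=O(L)$. The next section determines how large $\Delta$ can be for other mixers.

## 4 The Exponent of Generation from Linear Mixers

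For $1\le\sigma\le2$ define
$$\tau(\sigma)=\max\{\,2a+b\;:\;a,b\ge0,\ \ a+b\le1,\ \ \omega(a,a,b)\le\sigma\,\}.$$
The point $(a,b)=(0,1)$ is feasible, so $1\le\tau(\sigma)\le2$.

**Theorem 4.** *Let $1\le\sigma\le2$.*

*(a) For every linear mixer with training cost $s$, Algorithm 1 has traffic $O((L+s^{3/\omega})\log L)$. If $s\le L^\sigma$, its traffic is also $O(L^{\tau(\sigma)}\log^2L)$.*

*(b) For every $\delta>0$ and all large $L$, there is a linear mixer with training cost at most $L^\sigma$ for which every generator has traffic at least $L^{\tau(\sigma)-\delta}$.*

*(c) We have $\tau(\sigma)=3\sigma/\omega$ for $\sigma\le\omega/2$, and in particular $\tau(1)=3/\omega$. Moreover $\tau(\sigma)\le1+\sigma/2$, with equality exactly when $\sigma\ge2/(1+\alpha)$.*

Together with Proposition 2, this gives every entry of the table in Section 1.

### 4.1 Large Caches Yield Fast Matrix Multiplication

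A circuit with $s$ edges has at most $s$ independent weights, so $r(I)\le s$. However, the same weights may serve many intervals, and may enter each of them in a different nonlinear way. The following inequality limits this reuse.

**Theorem 5.** *Let a linear mixer have training cost $s$, and let $I_1,\dots,I_k$ be disjoint intervals.*

*(i) If $D\ge1$ is an integer and $r(I_h)\ge D$ for all $h$, then*
$$\omega\big(\tfrac12\log D,\tfrac12\log D,\log k\big)\le\log s.$$

*(ii) In all cases, $\sum_h r(I_h)\le s^{3/\omega}$.*

The proof uses two lemmas, proved in the appendix. A *block form* is a trilinear form
$$\sum_{h=1}^kT_h(x,u_h,v_h),$$
where the groups of variables $u_h,v_h$ are disjoint and $x$ is shared. The *width* of $T_h$ is the dimension of the space of bilinear forms $T_h(x,\cdot,\cdot)$ as $x$ varies.

**Lemma 6 (separation, after [10]).** *If a block form with $k$ blocks has border rank at most $s$, then*
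$$\sum_{h=1}^k\sum_{i=1}^kT_h(x_h,u_{h,i},v_{h,i}),$$
*in independent groups of variables, has border rank at most $3ks$.*

**Lemma 7.** *Let $T(x,u,v)$ have width at least $D\ge1$, and put $\ell=1+\lfloor\log D\rfloor$. For some power of two $p\le D$, with $q=\lceil D/(p\ell)\rceil$, the matrix–vector form $\sum_{a\in[p],\,b\in[q]}x_{ab}u_bv_a$ is a limit of linear substitutions into $T$.*

*Proof of Theorem 5.*

**Step 1: differentiate the circuit.** By analyticity, there is a point $\theta_0$ at which all the ranks $r(I_h)$ are attained. Define
$$J(x,u,v)=\frac{d}{d\lambda}\Big|_{\lambda=0}v^\top A(\theta_0+\lambda x)\,u.$$
The expression $v^\top Au$ is a sum over input–output paths of the circuit, and each path uses an edge at most once. As in backpropagation [17], its derivative with respect to the weight of an edge $e$ factors as $f_e(u)\,g_e(v)$. Here $f_e$ sums over paths from the inputs to the tail of $e$, and $g_e$ over paths from its head to the outputs. Thus
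$$J(x,u,v)=\sum_e\langle\nabla w_e(\theta_0),x\rangle\,f_e(u)\,g_e(v)$$
has rank at most $s$.

**Step 2: use causality.** Number the intervals from left to right, and set the coordinates of $u$ and $v$ outside them to zero. On $I_h$, scale $u$ by $\varepsilon^{-h}$ and $v$ by $\varepsilon^h$.

Every derivative of $A$ is lower triangular. The terms joining inputs in $I_h$ to outputs in $I_{h'}$ therefore vanish if $h'<h$, and otherwise acquire the factor $\varepsilon^{h'-h}$. Letting $\varepsilon\to0$ leaves a block form of border rank at most $s$, with widths $r(I_h)$.

It remains to prove (i) and (ii) for the widths of an arbitrary block form of border rank at most $s$.

**Step 3: extract matrix products.** Suppose all $k$ widths are at least $D$. Lemma 7 assigns one of $\ell$ values of $p$ to each block. Keep $k'\ge k/\ell$ blocks with the same $p$, and hence the same $q$, by setting the other blocks' variables to zero.

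Apply Lemma 6 to these blocks. Each block now has its own $x_h$. We can therefore apply its substitution from Lemma 7, using the same maps for every $i$, and take the limit. The result is
$$\sum_{h=1}^{k'}\ \sum_{i=1}^{k'}\sum_{a,b}x_{h,ab}\,u_{h,i,b}\,v_{h,i,a}.$$
This is a direct sum of $k'$ copies of $\langle p,q,k'\rangle$, and its border rank is at most $3k's$. By (M3), $\omega(\log p,\log q,\log k')\le\log(3s)$. Since $pq\ge D/\ell$ and $k'\ge k/\ell$, (M1) gives
$$\omega\big(\tfrac12\log D,\tfrac12\log D,\log k\big)\le\log(3s)+2\log\ell.\tag{3}$$

**Step 4: take powers.** The $N$-th tensor power of a block form is a block form. Its blocks are indexed by $N$-tuples of blocks, their widths multiply, and its border rank is at most $s^N$. Apply (3) with $D^N$, $k^N$ and $s^N$, so that $\ell=O(N)$. Dividing by $N$ and letting $N\to\infty$ proves (i).

For (ii), sort the widths as $r_1\ge\dots\ge r_k$. If $r_j\ge1$, then (i) applied to the first $j$ blocks, together with (M1), gives $jr_j\le s^{3/\omega}$. Hence
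$$\sum_j r_j\le s^{3/\omega}(1+\ln k).$$
Applied to the $N$-th power, this reads $(\sum_jr_j)^N\le s^{3N/\omega}(1+N\ln k)$. Take $N$-th roots and let $N\to\infty$. ∎

### 4.2 Proof of Theorem 4

**(a)** By (2) and Theorem 5(ii), $\Delta\le L+s^{3/\omega}$. Theorem 3 gives the first bound.

Now let $s\le L^\sigma$. Take any family of disjoint intervals, and sort their values $r(I)$ as $r_1\ge r_2\ge\cdots$. Fix $j$ with $r_j\ge1$, and put
$$a=\tfrac12\log_Lr_j,\qquad b=\log_Lj.$$
Since $r(I)\le|I|^2$, each of the first $j$ intervals has length at least $\sqrt{r_j}$. Thus $a+b\le1$. Theorem 5(i) gives $\omega(a,a,b)\le\sigma$. It follows that $jr_j=L^{2a+b}\le L^{\tau(\sigma)}$.

Summing over $j$ gives $\Delta\le L+L^{\tau(\sigma)}(1+\ln L)$, and Theorem 3 gives the second bound.

**(b)** Let $(a,b)$ attain $\tau(\sigma)$, and fix $0<\eta<\min(1,\delta/2)$. Put $m=\lceil L^{(1-\eta)a}\rceil$ and $k=\lceil L^{(1-\eta)b}\rceil$, so that $mk\le L$ for large $L$.

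Let $\Theta$ be a lower triangular $m\times m$ matrix of free parameters. The mixer applies $\Theta$ to each of the first $k$ chunks of length $m$, and outputs zero afterwards. Its forward pass is an $m\times m$ by $m\times k$ matrix product. In a bilinear algorithm from (M2), regard the linear forms in $\Theta$ as edge weights. This gives a linear circuit of size $L^{(1-\eta)\sigma+o(1)}\le L^\sigma$.

Each chunk has $r(I)=m(m+1)/2$. By (2) and Theorem 3, for large $L$ every generator has traffic at least
$$km^2/2\ge\tfrac12L^{(1-\eta)\tau(\sigma)}\ge L^{\tau(\sigma)-\delta}.$$

**(c)** By (M1), every feasible point has $2a+b\le3\sigma/\omega$. When $\sigma\le\omega/2$, the point $a=b=\sigma/\omega$ is feasible and attains this value.

Every feasible point also satisfies $2a\le\omega(a,a,b)\le\sigma$, so $2a+b\le1+a\le1+\sigma/2$. Equality forces $a=\sigma/2$ and $b=1-\sigma/2$. This point is feasible exactly when $\omega(1,1,b/a)=2$, that is, when $(2-\sigma)/\sigma\le\alpha$. ∎

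### 4.3 Limitations

Algorithm 1 is charged only for memory accesses, and the computation between accesses may be expensive. For $\sigma<2/(1+\alpha)$ we have not determined the exponent for operations. We know only that it lies between $\tau(\sigma)$ and $1+\sigma/2$. If $\omega=2$, this range of $\sigma$ is empty. A method that generates from every quasilinear mixer in $L^{3/2-\delta}$ operations would prove $\omega>2$.

The results concern exact real arithmetic and do not charge for preprocessing the parameters. Theorem 4 also needs linearity in the tokens. The model $y_t=\sum_{j<L}\theta_ju_t^j$ has an $O(L\log^2L)$ forward pass by multipoint evaluation [18]. It has $d(\{t\})=L$ for every $t$, so Theorem 3 forces traffic at least $L^2$.

## 5 Case Studies: Convolutional Models

### 5.1 Fast Transforms Do Not Guarantee Fast Generation

The mixer in Theorem 4(b) is trained with asymptotically fast matrix multiplication. A polynomial gap already occurs with a practical forward pass. The construction uses a family of sets from Cohn et al. [15].

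**Corollary 8.** *For $L=2\cdot4^n$, there is an explicit linear mixer with training cost $O(L\log L)$ for which every generator has traffic at least $6^n=\Omega(L^{1.29})$.*

*Proof.* Let $G=(\mathbb Z_2^2)^n$. The support of $g\in G$ is the set of $i\in[n]$ with $g_i\ne0$. Let the filter $\phi:G\to\mathbb R$ have free values on the $3^n$ elements of full support, and vanish elsewhere.

There is one phase for each $S\subseteq[n]$, in order of nonincreasing $|S|$. Phase $S$ first receives the values $x(g)$ for all $g$ with support $S$, while outputting zeros. It then outputs $(\phi*x)(g')$ for all $g'$ with support $[n]\setminus S$, while ignoring its inputs. There are $2\cdot4^n$ rounds in total. The forward pass is one convolution on $G$, which Walsh–Hadamard transforms compute at cost $O(L\log L)$.

An input $x(g)$ affects an output $g'$ of phase $S$ only if $g+g'$ has full support. This requires the support of $g$ to contain $S$, so $x(g)$ has already arrived. The mixer is therefore causal.

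Within a phase, $g+g'$ ranges over all elements of full support. Each of the $2^n$ phases thus has $r(I)=3^n$, and Theorem 3 applies. ∎

### 5.2 Generation in an Arbitrary Order

Suppose positions are generated in a prescribed order $\pi$, a permutation of $[L]$. A convolution over the revealed positions, with freely chosen filter values, is the mixer
$$y_t=\sum_{t'\le t}\phi\big(\pi(t)-\pi(t')\big)\,u_{t'}.$$
For these mixers the lower bound of Theorem 3 can be nearly matched in operations. Write $B-B=\{b-b':b,b'\in B\}$, and let
$$\Sigma_\pi=\sum_I|\pi(I)-\pi(I)|,$$
summed over the halving tree.

**Corollary 9.** *Generation in the order $\pi$ needs $\Omega(\Sigma_\pi/\log L)$ operations, and $O(\Sigma_\pi\log^2L)$ operations suffice. For a uniformly random order, the expected optimal cost is between $\Omega(L^{3/2})$ and $O(L^{3/2}\log^2L)$.*

The proof is in the appendix. For the left-to-right order, and for the bit-reversal order when $L$ is a power of two, every $\pi(I)$ is an arithmetic progression. Generation is then quasilinear. For a random order, the exponent $3/2$ cannot be improved, even though the order is known in advance.

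## 6 Conclusions

FutureFill extends to every analytic causal model, and the sizes of its caches determine the optimal memory traffic up to a logarithmic factor. For a linear mixer with training cost $s$, the caches of disjoint intervals have total size $O(L+s^{3/\omega})$, and this exponent is attained. The worst-case gap between training cost and generation traffic is therefore governed exactly by matrix multiplication. It remains open whether the same exponent governs arithmetic operations when training is quasilinear.

## A Deferred Proofs

### A.1 Proof of Proposition 1

We use the following theorem of Sontag [16]. If $\beta:\mathbb R^n\times\mathbb R^m\to\mathbb R$ is analytic, then there are points $w_1,\dots,w_{2n+1}$ such that, for all $z,z'$, the equalities $\beta(z,w_i)=\beta(z',w_i)$ imply $\beta(z,\cdot)=\beta(z',\cdot)$.

Apply it to each coordinate of $F_I$. We obtain a map $\Phi$ of the form (1), with values in some $\mathbb R^M$, such that two contexts have the same image exactly when they have the same future. Its rank is at most $d=d(I)$ everywhere.

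We now reduce $M$ by Whitney's projection argument. If $M>2d+1$, the smooth map
$$(\lambda,z,z')\mapsto\lambda\big(\Phi(z)-\Phi(z')\big)$$
has rank less than $M$ everywhere. By Sard's theorem it misses some nonzero vector. Projection along that vector is injective on the image of $\Phi$, and does not increase the rank. Repeat until $M\le2d+1$, and pad with zeros if necessary. ∎

### A.2 Proof of Lemma 6

Let $\zeta$ be a primitive root of unity of order $3k$, and let $\varepsilon\ne0$. For each $\nu\in[3k]$, substitute into the block form
$$x=\sum_{g=1}^k\zeta^{2\nu g}\varepsilon^{g^2}x_g,\qquad u_h=\sum_{i=1}^k\zeta^{\nu(i-2h)}\varepsilon^{hi-h^2}u_{h,i},\qquad v_h=\sum_{j=1}^k\zeta^{-\nu j}\varepsilon^{-hj}v_{h,j}.$$
The average of these $3k$ forms has border rank at most $3ks$.

The term $T_h(x_g,u_{h,i},v_{h,j})$ survives the averaging exactly when $3k$ divides $2(g-h)+i-j$. This integer has absolute value at most $3(k-1)$, so the condition is $i-j=2(h-g)$. The coefficient of a surviving term is $\varepsilon$ raised to the power
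$$g^2-h^2+h(i-j)=(g-h)^2.$$
As $\varepsilon\to0$, only the terms with $g=h$, and hence $i=j$, remain. ∎

### A.3 Proof of Lemma 7

Write $T(x,u,v)=v^\top M(x)u$. Choose a $D$-dimensional subspace $\mathcal V$ of the space of matrices $M(x)$. Let $\mathcal V_b$ consist of the matrices in $\mathcal V$ whose first $b-1$ columns vanish, and let $C_b$ be the space of their $b$-th columns. The map $\mathcal V_b\to C_b$ has kernel $\mathcal V_{b+1}$, so $\sum_b\dim C_b=D$.

Let $n_p$ be the number of indices $b$ with $\dim C_b\ge p$. The powers of two not exceeding a positive integer $c$ sum to at least $c$. Therefore $\sum_p p\,n_p\ge D$, where the sum is over the $\ell$ powers of two $p\le D$. For one such $p$, there is thus a set $B$ of $q=\lceil D/(p\ell)\rceil$ indices with $\dim C_b\ge p$.

A generic matrix $H$ with $p$ rows maps every $C_b$, $b\in B$, onto $\mathbb C^p$. For $a\in[p]$ and $b\in B$, choose $M_{ab}\in\mathcal V_b$ with $HM_{ab}e_b=e_a$. Substitute for $x$ so that
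$$M(x)=\sum_{a\in[p],\,b\in B}\varepsilon^{-b}x_{ab}M_{ab},$$
and put $u=\sum_{b'\in B}\varepsilon^{b'}u_{b'}e_{b'}$ and $v=H^\top v'$. The form becomes
$$\sum_{a,b,b'}\varepsilon^{b'-b}\,x_{ab}\,u_{b'}\,v'^\top HM_{ab}e_{b'}.$$
The terms with $b'<b$ are zero, and those with $b'>b$ vanish as $\varepsilon\to0$. The limit is $\sum_{a,b}x_{ab}u_bv'_a$. ∎

### A.4 Proof of Corollary 9

**Lower bound.** The value $r(I)$ is the number of distinct differences $\pi(t)-\pi(t')$ with $t'\le t$ in $I$. This is at least $|\pi(I)-\pi(I)|/2$. Apply Theorem 3 to the level of the tree that contributes most to $\Sigma_\pi$.

**Upper bound.** At a node $I$ with halves $I_1,I_2$, generate on $I_1$, add the contribution of $u_{I_1}$ to accumulators for $I_2$, and then generate on $I_2$. At a leaf $t$, add $\phi(0)u_t$ and output the accumulator. Each pair $t'<t$ is handled once, at its lowest common ancestor.

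Let $E=\pi(I_2)-\pi(I_1)$ and $n=|E|$. Then $\max(|I_1|,|I_2|)\le n\le|\pi(I)-\pi(I)|$. The numbers $2^e$, $e\in E$, are distinct. By interpolation, preprocessing can find $c_0,\dots,c_{n-1}$ with $\phi(e)=\sum_jc_j2^{je}$ for all $e\in E$. The contribution to time $t\in I_2$ is then
$$\sum_{j<n}c_j\,2^{j\pi(t)}\sum_{t'\in I_1}2^{-j\pi(t')}u_{t'}.$$
The inner sums form a transposed Vandermonde product, and the outer sums form a multipoint evaluation. Both take $O(n\log^2n)$ operations [18, 19]. Summing over the tree proves the bound.

**Random orders.** For every $\pi$ we have $|\pi(I)-\pi(I)|\le\min(|I|^2,2L)$. Summing over the levels gives $\Sigma_\pi=O(L^{3/2})$.

For the lower bound, take $\lfloor L/m\rfloor$ disjoint intervals of length $m=\lfloor\sqrt L\rfloor$. For each of them, $B=\pi(I)$ is a uniformly random $m$-subset of $[L]$. Let $Q$ count the solutions of $b_1-b_2=b_3-b_4$ in $B$.

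In $[L]$, the numbers of solutions with one, two, three and four distinct entries are $O(L)$, $O(L^2)$, $O(L^2)$ and $O(L^3)$. A solution with $j$ distinct entries lies in $B$ with probability at most $(m/L)^j$. Hence $\mathbb E\,Q=O(m^2)$.

Cauchy–Schwarz gives $|B-B|\ge m^4/Q$, and Jensen's inequality then gives $\mathbb E|B-B|=\Omega(m^2)$. By Theorem 3, the expected optimal cost is $\Omega(Lm)=\Omega(L^{3/2})$. ∎
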